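\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\fix}{Fix}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{\textbf{Optimal Convergence Rates of String Averaging Methods with One Projection per Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a $\kappa$-linearly regular family of $M$ convex sets, the known estimates for cyclic, simultaneous and string averaging projection methods give a factor $1-c/(M\kappa^2)$ per sweep, and underrelaxation can replace $M$ by $\sqrt M$. We determine the best factor obtainable from one projection onto each set and fixed convex combinations. It equals $1-(\pi^2+o(1))/(\kappa\log M)^2$ as $M,\kappa\to\infty$, and it is attained by an explicit nonexpansive operator which averages underrelaxed strings that share their projections. If only $N$ vectors may be stored, then the optimal dependence on $M$ is $M^{1/(2N)}$. We also identify, for every $M$, the best constant in the underlying Fej\'er inequality, and we extend the rate estimate to perturbed and superiorized iterations.
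\end{abstract}

\section{Introduction}
Let $C_i$, $i\in I:=\{1,\ldots,M\}$, $M\geq2$, be closed and convex subsets of a real Hilbert space $\HH$ with $C:=\bigcap_{i\in I}C_i\neq\emptyset$. The \emph{convex feasibility problem} asks for a point of $C$. The \emph{dynamic string averaging projection method} \cite{CEH,CZ} approaches it by the iteration
\begin{equation}\label{eq:SA}
x^0\in\HH,\qquad x^{k+1}:=T_kx^k,\qquad T_k:=\sum_{n=1}^{N_k}\omega_n^k\prod_{j\in J_n^k}P_{C_j},
\end{equation}
where the \emph{strings} $J_n^k$ are ordered subsets of $I$ and the $\omega_n^k$ are convex weights.

Suppose that the family is $\kappa$-linearly regular, that is, $d(x,C)\leq\kappa\max_id(x,C_i)$. Bargetz, Reich and Zalas \cite[Theorem 9]{BRZ} proved that then $\|x^k-x^\infty\|\leq cq^k$ for some $x^\infty\in C$, where $q^{2s}=1-\omega/(2ms\kappa^2)$. Here $\omega$ bounds the weights from below, $m$ bounds the lengths of the strings, and every set is used in any $s$ consecutive steps. Their proof rests on an inequality of the form
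\begin{equation}\label{eq:key}
\sigma\max_{i\in I}d(x,C_i)^2\leq\|x-c\|^2-\|Tx-c\|^2,\qquad x\in\HH,\ c\in C,
\end{equation}
with $\sigma=\omega/(2m)$ for a string averaging operator $T$ which uses all the sets \cite[Lemma 8]{BRZ}.

One step of \eqref{eq:SA} involves at most $m/\omega$ sets, so $ms/\omega\geq M$ for every choice of strings. Accordingly, the best of the estimates for the cyclic and simultaneous methods collected in \cite[Table 1]{BRZ} is $q^2=1-1/(M\kappa^2)$; see \cite{BT,KRZ} and the later work \cite{BKRZ}. This suggests the following question. \emph{If a fixed operator may project once onto each set and average the results in any way, how much of the factor $M$ is unavoidable?}

It is known that a part of it can be avoided. For half-spaces, Mandel \cite{Mandel} showed that strong underrelaxation improves the estimate for the cyclic method: a relaxation parameter of order $M^{-1/2}$ turns $M$ into $\sqrt M$. We know of no better result for operators of this kind. The factor disappears under the remotest-set control \cite{GPR} and, in expectation, for $M$ random projections \cite{LL}. Neither method, however, iterates a fixed nonexpansive operator.

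To make the question precise, we call an array $A=(a_{ts})_{0\leq s<t\leq M+1}$ of real numbers with $\sum_{s<t}a_{ts}=1$ for all $t\geq 1$ a \emph{scheme}. Its operator $T_A$ is defined by the \emph{sweep}
\begin{equation}\label{eq:sweep}
y_0:=x,\qquad z_t:=\sum_{s<t}a_{ts}y_s,\qquad y_t:=P_{C_t}z_t\quad(t\in I),\qquad T_Ax:=y_{M+1}:=z_{M+1}.
\end{equation}
The scheme is \emph{convex} if all $a_{ts}\geq0$. Up to the numbering of the sets, this covers the cyclic and simultaneous methods, string averaging with disjoint strings, and the modular operators of \cite{RZ} in which each projection is evaluated once. The scheme has \emph{memory} $N$ if each matrix $(a_{ts})_{s<j\leq t}$, $1\leq j\leq M+1$, has rank at most $N$. This holds whenever the sweep can be carried out with $N$ linear combinations of the $y_s$ stored between projections.

Let $q(A,\kappa)$ be the supremum of $\limsup_kd(T_A^kx^0,C)^{1/k}$ over all $\HH$, all $\kappa$-linearly regular families of $M$ sets and all $x^0$. Let $q(M,\kappa)$ be its infimum over all convex schemes, and $q_N(M,\kappa)$ its infimum over those of memory $N$. Our main result is the following.

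\begin{theorem}\label{th:main}
\begin{enumerate}[(i)]
\item As $\min\{M,\kappa\}\to\infty$,
\[
1-q(M,\kappa)=\frac{\pi^2+o(1)}{\kappa^2\log^2M}.
\]
\item For all $M\geq5$, $N\geq1$ and $\kappa\geq2$,
\[
\frac{1}{3N^2}\leq\kappa^2M^{1/(2N)}\big(1-q_N(M,\kappa)\big)\leq3000N.
\]
\item The largest $\sigma$ such that some scheme satisfies \eqref{eq:key} for all families of $M$ sets is exactly $\Gamma_M^{-2}$, where $\Gamma_M=\pi^{-1}\log M+O(1)$ is the norm of triangular truncation on $M\times M$ matrices.
\end{enumerate}
\end{theorem}

The rates in (i) and (ii) are attained by one construction, which does not depend on $\kappa$. Set
\begin{equation}\label{eq:lambda}
\lambda_n:=\frac{2}{1+M^{(2n-1)/(2N)}},\qquad u_n^0:=x,\qquad n=1,\ldots,N.
\end{equation}
The \emph{coupled string averaging operator} $T$ is defined by
\begin{equation}\label{eq:CSA}
y_t:=P_{C_t}\Big(\frac{\sum_n\lambda_nu_n^{t-1}}{\sum_n\lambda_n}\Big),\qquad
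u_n^t:=u_n^{t-1}+\lambda_n(y_t-u_n^{t-1})\quad(t\in I),\qquad
Tx:=\frac1N\sum_{n=1}^Nu_n^M.
\end{equation}
Thus $N$ copies of the string $(1,\ldots,M)$ are run with different relaxation parameters. They share each projection, and their end points are averaged. One sweep costs $M$ projections and $O(MN)$ vector operations. The case $N=1$ is the underrelaxed cyclic method. The cyclic method is slow when consecutive sets carry the point far in many small steps, and the $n$-th string penalizes such a drift over about $1/\lambda_n$ steps.

Several of our tools come from elsewhere. Classifying methods which evaluate each operator once goes back to Ryu \cite{Ryu}; for monotone inclusions, semidefinite descriptions of such methods appear in \cite{ACGN,BaBa}. Triangular truncation was studied in \cite{KP,Mathias}, and it enters the spectral estimates for the Kaczmarz method in \cite{OZ}. The trace norm argument in Lemma \ref{lem:trace} adapts the one in \cite{MNT}. Sums of geometric sequences were used to factorize the triangular matrix in differential privacy \cite{DMPST}, building on Newman's rational approximation with geometric nodes \cite{Newman}.

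Section \ref{sec:prelim} collects the known facts we need. In Section \ref{sec:schemes} we associate a matrix with each scheme and prove Theorem \ref{th:main}(iii). Section \ref{sec:CSA} treats the operator \eqref{eq:CSA}. The matching lower bounds, which complete the proof of Theorem \ref{th:main}, are in Section \ref{sec:lower}. Perturbations are the subject of Section \ref{sec:pert}.

\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, and $B(c,r)$ denotes a closed ball. Every metric projection $P$ onto a nonempty, closed and convex set is firmly nonexpansive:
\begin{equation}\label{eq:FNE}
\langle(z-z')-(Pz-Pz'),Pz-Pz'\rangle\geq0,\qquad z,z'\in\HH.
\end{equation}

\begin{definition}
The family $\{C_i\mid i\in I\}$ is \emph{regular over} $S\subseteq\HH$ if $\max_id(x^k,C_i)\to0$ implies $d(x^k,C)\to0$ for sequences in $S$. For $\kappa\geq1$, it is \emph{$\kappa$-linearly regular over} $S$ if $d(x,C)\leq\kappa\max_id(x,C_i)$ for all $x\in S$. If $S$ is not mentioned, then $S=\HH$.
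\end{definition}

\begin{theorem}\label{th:Fejer}
Assume that $\|x^{k+1}-c\|\leq\|x^k-c\|$ for all $c\in C$ and all $k$. If all weak cluster points of $\{x^k\}$ lie in $C$, then the sequence converges weakly. If $d(x^k,C)\to0$, then it converges in norm to some $x^\infty\in C$, and $\|x^k-x^\infty\|\leq2d(x^k,C)$.
\end{theorem}
\begin{proof}
See \cite[Theorem 2.16]{BB}.
\end{proof}

Let $\Gamma_M$ be the least $\Gamma$ for which there are vectors $p_t,g_j$ $(t,j\in I)$ in a Euclidean space with
\begin{equation}\label{eq:Gamma}
\|p_t\|\leq\Gamma,\qquad\|g_j\|\leq1,\qquad
\langle p_t,g_j\rangle=\begin{cases}1,&j\leq t,\\0,&j>t.\end{cases}
\end{equation}
By the factorization theorem for Schur multipliers, $\Gamma_M$ is the norm, with respect to the spectral norm, of the map which deletes the entries above the diagonal. Moreover, $\Gamma_M=\pi^{-1}\log M+O(1)$; see \cite{Mathias} and, for bounds on the constant term, \cite{HKU}. Our proofs use only the definition \eqref{eq:Gamma}.

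For $\phi\in\RR$, let $\ell(\phi)$ be the line in $\RR^2$ spanned by $(\cos\phi,\sin\phi)$. For a finite real sequence $\phi$, put $\osc\phi:=\max_{s,t\in I}(\phi_t-\phi_s)$. If $\osc\phi=\theta\in(0,\pi/2)$, then each line through the origin makes an angle of at least $\theta/2$ with one of the two extreme lines $\ell(\phi_t)$. Hence
\begin{equation}\label{eq:lines}
\{\ell(\phi_t)\mid t\in I\}\text{ has intersection $\{0\}$ and is $\kappa$-linearly regular with }\kappa=1/\sin(\theta/2).
\end{equation}

\section{Projection schemes and their matrices}\label{sec:schemes}
In this section we express the progress made in one sweep by a quadratic form. Given a scheme $A$, define
\[
h_{M+1}:=1,\qquad h_s:=\sum_{t>s}h_ta_{ts}\quad(s=M,\ldots,1),\qquad f_{st}:=h_ta_{ts}\quad(0\leq s<t\leq M+1).
\]
For a sequence $y=(y_0,\ldots,y_{M+1})$ of vectors or of numbers, and for $1\leq i\leq j\leq M+1$, set
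\begin{equation}\label{eq:K}
\EE(y):=\sum_{s<t}f_{st}\|y_t-y_s\|^2,\qquad K_{ij}=K_{ji}:=\sum_{s<i}\sum_{t\geq j}f_{st}.
\end{equation}
Writing $y_t-y_s$ as a sum of the increments $\delta_j:=y_j-y_{j-1}$, we obtain
\begin{equation}\label{eq:EK}
\EE(y)=\sum_{i,j=1}^{M+1}K_{ij}\langle\delta_i,\delta_j\rangle.
\end{equation}
We call $K$ the \emph{matrix of the scheme}. It is positive semidefinite if $A$ is convex, since then all $f_{st}\geq0$.

\begin{lemma}\label{lem:energy}
\begin{enumerate}[(i)]
\item For every scheme, $K_{jj}=1$ for all $j$, and $h_t=1-K_{t,t+1}$ for $t\in I$.
\item Let $y_0,\ldots,y_M\in\HH$ be arbitrary, $z_t:=\sum_{s<t}a_{ts}y_s$ and $y_{M+1}:=z_{M+1}$. Then
\begin{equation}\label{eq:identity}
\|y_0\|^2-\|y_{M+1}\|^2=\EE(y)+2\sum_{t\in I}h_t\langle z_t-y_t,y_t\rangle.
\end{equation}
\item If $K$ is positive semidefinite, then $T_A$ is nonexpansive, and the sweep \eqref{eq:sweep} satisfies
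\begin{equation}\label{eq:descent}
\EE(y)\leq\|x-c\|^2-\|T_Ax-c\|^2,\qquad c\in C.
\end{equation}
\item Every positive definite matrix of order $M+1$ with unit diagonal is the matrix of a scheme.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:K} alone gives, for $t\in I$,
\begin{equation}\label{eq:flow}
\sum_{s<t}f_{st}=K_{tt}-K_{t,t+1},\qquad\sum_{u>t}f_{tu}=K_{t+1,t+1}-K_{t,t+1}.
\end{equation}
For a scheme both sums equal $h_t$, and $K_{M+1,M+1}=\sum_sa_{M+1,s}=1$. This proves (i).

For (ii), multiply $\|y_s\|^2-\|y_t\|^2=\|y_s-y_t\|^2+2\langle y_s-y_t,y_t\rangle$ by $f_{st}$ and sum over $s<t$. On the left, the terms with an index in $I$ cancel, while $\sum_tf_{0t}=K_{11}=1$ and $\sum_sf_{s,M+1}=1$.

In (iii) we have $h_t\geq0$ by (i). Apply \eqref{eq:identity} to the difference of the sweeps $y,y'$ starting from $x,x'$. By \eqref{eq:FNE},
\[
\|x-x'\|^2-\|T_Ax-T_Ax'\|^2\geq\EE(y-y')\geq0.
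\]
The sweep starting from $c\in C$ is constant, which yields \eqref{eq:descent}.

Let $K$ be as in (iv). For scalar $y$, the right-hand side of \eqref{eq:EK} is a quadratic form in $y$ which is invariant under the addition of constants. Its matrix has zero row sums, so the form equals $\sum_{s<t}f_{st}(y_t-y_s)^2$ for some real $f_{st}$. Comparing coefficients shows that \eqref{eq:K} holds. By \eqref{eq:flow}, both sums there equal $h_t:=1-K_{t,t+1}$, which is positive. With $h_{M+1}:=1$, the required scheme is $a_{ts}:=f_{st}/h_t$.
\end{proof}

The next lemma shows that nearly parallel lines detect the whole form $\EE$.

\begin{lemma}\label{lem:linearize}
Let $A$ be a scheme and let $\eta\in\RR^{M+2}$ satisfy $\eta_0=0$ and $\eta_{M+1}=\sum_sa_{M+1,s}\eta_s$. For all small $\varepsilon>0$ there are lines $C_t=\ell(\phi_t)$ with $\phi_t=\varepsilon\eta_t+O(\varepsilon^3)$ such that the sweep starting from $x=(1,0)$ satisfies
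\[
y_t=(1+O(\varepsilon^2),\varepsilon\eta_t)\quad(0\leq t\leq M+1),\qquad 1-\|T_Ax\|^2=\varepsilon^2\EE(\eta)+O(\varepsilon^4).
\]
\end{lemma}

\begin{proof}
If $y_0,\ldots,y_{t-1}$ have the stated form, then $z_t=(\zeta,\varepsilon\xi)$ with $\zeta=1+O(\varepsilon^2)$ and $\xi=\sum_sa_{ts}\eta_s$. For $t=M+1$ this is the stated form of $y_{M+1}$. For $t\in I$, let $r=1+O(\varepsilon^2)$ be the larger root of $r^2-\zeta r+\varepsilon^2\eta_t(\eta_t-\xi)=0$. Then $y_t:=(r,\varepsilon\eta_t)$ is orthogonal to $z_t-y_t$, so $y_t=P_{C_t}z_t$ for $C_t:=\RR y_t$. By \eqref{eq:identity}, $1-\|T_Ax\|^2=\EE(y)$, and the first coordinates contribute $O(\varepsilon^4)$ to $\EE(y)$.
\end{proof}

We call $A$ a \emph{Fej\'er scheme} if $\|T_Ax-c\|\leq\|x-c\|$ for all families, all $x$ and all $c\in C$. From now on, we identify $\delta\in\RR^{M+1}$ with the sequence $\eta$ of its partial sums, $\eta_0=0$ and $\eta_t=\delta_1+\dots+\delta_t$.

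\begin{theorem}\label{th:exact}
\begin{enumerate}[(i)]
\item A scheme is a Fej\'er scheme if and only if its matrix is positive semidefinite. In this case $T_A$ is nonexpansive.
\item Let $\sigma>0$. There is a scheme satisfying \eqref{eq:key} for all families if and only if $\sigma\leq\Gamma_M^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $T_A$ satisfies \eqref{eq:key} for all families with some $\sigma\geq0$. Let $\delta\in\RR^{M+1}$, and let $\eta'$ arise from $\eta$ by replacing $\eta_{M+1}$ by $\xi:=\sum_sa_{M+1,s}\eta_s$. Then $\EE(\eta)=\EE(\eta')+(\eta_{M+1}-\xi)^2$. Apply Lemma \ref{lem:linearize} to $\eta'$ and use \eqref{eq:key} with $c=0$. Since $d(x,C_t)=|\sin\phi_t|$, letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:necessary}
\sigma\eta_t^2\leq\EE(\eta')\leq\delta^TK\delta,\qquad t\in I.
\end{equation}
The case $\sigma=0$ and Lemma \ref{lem:energy}(iii) prove (i). If $\sigma>0$, write $K_{ij}=\langle g_i,g_j\rangle$ with unit vectors $g_j$. By \eqref{eq:necessary}, the map $\sum_j\delta_jg_j\mapsto\eta_t$ is a well-defined linear functional of norm at most $\sigma^{-1/2}$. The vectors $p_t$ representing these functionals satisfy \eqref{eq:Gamma}. Hence $\Gamma_M\leq\sigma^{-1/2}$.

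Conversely, take vectors as in \eqref{eq:Gamma} with $\Gamma=\Gamma_M$. By adding components in new orthogonal directions, we may assume that $\|g_j\|=1$. The $g_j$ are linearly independent because the triangular matrix in \eqref{eq:Gamma} is invertible. Append a unit vector $g_{M+1}$ orthogonal to all $g_j$ and $p_t$. By Lemma \ref{lem:energy}(iv), the Gram matrix of $g_1,\ldots,g_{M+1}$ belongs to a scheme. For this scheme, $\eta_t^2=\langle p_t,\sum_j\delta_jg_j\rangle^2\leq\Gamma_M^2\EE(\eta)$. Applying this to each coordinate of $y-x$ in an orthonormal basis, we get $d(x,C_t)^2\leq\|y_t-x\|^2\leq\Gamma_M^2\EE(y)$. Now \eqref{eq:key} follows from \eqref{eq:descent}.
\end{proof}

\section{Coupled string averaging projection methods}\label{sec:CSA}
The scheme found in Theorem \ref{th:exact} is not explicit, and the proof says nothing about its convexity or memory. In this section we analyze the explicit operator \eqref{eq:CSA}. Set
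\begin{equation}\label{eq:R}
R:=M^{1/(2N)}\min\Big\{\frac4\pi N(N+1),\ \frac2{\pi^2}(\log M+15)\log M\Big\},\qquad q:=\sqrt{1-\frac{4}{R(1+\kappa)^2}}.
\end{equation}

\begin{lemma}\label{lem:CSA}
Let $T$ be defined by \eqref{eq:lambda} and \eqref{eq:CSA}.
\begin{enumerate}[(i)]
\item $T$ is the operator of a convex scheme of memory $N$ with $K_{ij}=\frac1N\sum_n(1-\lambda_n)^{|i-j|}$. In particular, $T$ is nonexpansive.
\item $(\eta_t-\eta_s)^2\leq R\,\EE(\eta)$ for all $\eta\in\RR^{M+2}$ and $0\leq s<t\leq M$.
\item $T$ satisfies \eqref{eq:key} with $\sigma=1/R$. In particular, $\fix T=C$.
\item If the family is $\kappa$-linearly regular over a ball $B$ centered at a point of $C$, then $d(Tx,C)\leq q\,d(x,C)$ for all $x\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We prove (i). Put $r_n:=1-\lambda_n\in(0,1)$ and $\bar\lambda:=\frac1N\sum_n\lambda_n$. Then $u_n^{t-1}=\sum_{s<t}c^n_{ts}y_s$, where $c^n_{t0}=r_n^{t-1}$ and $c^n_{ts}=\lambda_nr_n^{t-1-s}$ for $s\geq1$. Hence
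\[
a_{ts}=\frac1{N\bar\lambda}\sum_n\lambda_nc^n_{ts}\quad(t\in I),\qquad a_{M+1,s}=\frac1N\sum_nc^n_{M+1,s}.
\]
This scheme is convex, and it has memory $N$ because each matrix $(c^n_{ts})_{s<j\leq t}$ has rank one. The identity $\sum_{t=j}^M\lambda_nr_n^{t-j}+r_n^{M+1-j}=1$ and backward induction give $h_t=\bar\lambda$ for $t\in I$. Since $\sum_{s<i}c^n_{ts}=r_n^{t-i}$, the same identity gives $K_{ij}=\frac1N\sum_nr_n^{j-i}$ for $i\leq j$.

\textbf{Step 2.} We reduce (ii) to an integral. Put $L:=\log M$, $\beta:=L/(2N)$ and $v_n:=(2n-1)\beta$. Then $e^\beta=M^{1/(2N)}$ and $b_n:=(1-r_n)/(1+r_n)=e^{-v_n}$. By (i) and the formula for the Poisson kernel,
\[
\EE(\eta)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Big|\sum_j\delta_je^{2\mathrm ij\psi}\Big|^2w(\psi)\,d\psi,\qquad
w(\psi):=\frac1N\sum_n\frac{b_n}{b_n^2\cos^2\psi+\sin^2\psi}.
\]
The difference $\eta_t-\eta_s$ is a sum of $l:=t-s\leq M$ consecutive increments. Parseval's identity and the Cauchy--Schwarz inequality therefore give $(\eta_t-\eta_s)^2\leq\Theta\,\EE(\eta)$, where
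\begin{equation}\label{eq:Theta}
\Theta:=\frac2\pi\int_0^{\pi/2}\frac{\sin^2l\psi}{w(\psi)\sin^2\psi}\,d\psi
=\frac{2N}\pi\int_0^{\pi/2}\frac{\sin^2l\psi\,\cot\psi}{S}\,d\psi
=\frac{2N}\pi\int_\RR\frac{\sin^2l\psi\,\cos^2\psi}{S}\,dv.
\end{equation}
Here $\tan\psi=e^{-v}$ and $S:=\sum_n\big(2\cosh(v-v_n)\big)^{-1}$.

\textbf{Step 3.} We estimate $\Theta$ in two ways. First, $|\sin l\psi|\cos\psi\leq\min\{1,e^{L-v},e^v\}$. The intervals $[v_n-\beta,v_n+\beta]$ partition $[0,L]$. Keeping in $S$ only the term with $v_n$ nearest to $v$, we bound the last integral in \eqref{eq:Theta} by
\[
N\int_{-\beta}^\beta2\cosh u\,du+2\int_0^\infty2\cosh(\beta+u)e^{-2u}\,du=4N\sinh\beta+2e^\beta+\tfrac23e^{-\beta}\leq2(N+1)e^\beta.
\]
Thus $\Theta\leq\frac4\pi N(N+1)e^\beta$.

Second, $\log\cosh$ is $1$-Lipschitz, and so
\[
2\beta e^\beta S\geq\int_0^L\frac{du}{2\cosh(v-u)}=\arctan(M\tan\psi)-\psi=:G\in(0,\pi/2).
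\]
The function $1/u-\cot u$ increases on $(0,\pi/2)$, whence $1/G\leq2/\pi+\cot G$. The subtraction formula for the tangent gives $\cot\psi\cot G=1+1/((M-1)\sin^2\psi)$. Consequently,
\[
\Theta\leq\frac{2Le^\beta}\pi\int_0^{\pi/2}\sin^2l\psi\,\Big(\frac2{\pi\sin\psi}+1+\frac1{(M-1)\sin^2\psi}\Big)d\psi.
\]
The integrals of $\sin^2l\psi/\sin\psi$, $\sin^2l\psi$ and $\sin^2l\psi/\sin^2\psi$ over $(0,\pi/2)$ equal $\sum_{j=1}^l\frac1{2j-1}\leq1+\frac L2$, $\frac\pi4$ and $\frac{l\pi}2$, respectively. Since $l\leq2(M-1)$, we arrive at
\[
\Theta\leq\frac{2Le^\beta}{\pi^2}\Big(L+2+\frac{5\pi^2}4\Big)\leq\frac{2e^\beta}{\pi^2}L(L+15).
\]
This proves (ii). Applied to each coordinate of a sweep, it gives $d(x,C_t)^2\leq\|y_t-y_0\|^2\leq R\,\EE(y)$, and (iii) follows from \eqref{eq:descent}.

\textbf{Step 4.} We prove (iv). Since the scheme is convex, $y_0,\ldots,y_M\in B$. Choose convex weights $\omega_0,\ldots,\omega_M$ which maximize the variance
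\[
V:=\sum_t\omega_t\|y_t\|^2-\|\bar y\|^2,\qquad\bar y:=\sum_t\omega_ty_t\in B.
\]
The derivative of $V$ toward the $t$-th vertex of the simplex equals $\|y_t-\bar y\|^2-V$. Hence $\|y_t-\bar y\|^2\leq V$ for $0\leq t\leq M$. A real random variable with values in an interval of length $D$ has variance at most $D^2/4$. Using this and (ii) in each coordinate, we get $V\leq R\,\EE(y)/4$. As $y_0=x$ and $y_t\in C_t$, linear regularity at $\bar y$ yields
\[
d(x,C)\leq\|x-\bar y\|+\kappa\max_{t\in I}\|\bar y-y_t\|\leq(1+\kappa)\sqrt{R\,\EE(y)/4}.
\]
Finally, \eqref{eq:descent} with $c=P_Cx$ gives $\EE(y)\leq d(x,C)^2-d(Tx,C)^2$, and (iv) follows.
\end{proof}

\begin{theorem}\label{th:CSA}
Let $T$ be the coupled string averaging operator, let $x^{k+1}:=Tx^k$, and let $B:=B(P_Cx^0,d(x^0,C))$.
\begin{enumerate}[(i)]
\item The sequence converges weakly to some $x^\infty\in C$, and $\sum_k\max_id(x^k,C_i)^2\leq R\,d(x^0,C)^2$.
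\item If the family is regular over $B$, then $\|x^k-x^\infty\|\to0$.
\item If the family is $\kappa$-linearly regular over $B$, then $\|x^k-x^\infty\|\leq2d(x^0,C)q^k$, with $q$ as in \eqref{eq:R}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:CSA}(iii), the sequence satisfies the assumption of Theorem \ref{th:Fejer} and stays in $B$. Summing \eqref{eq:key} with $c=P_Cx^0$ gives the estimate in (i). Each $d(\cdot,C_i)$ is weakly lower semicontinuous, so all weak cluster points lie in $C$. The three statements now follow from Theorem \ref{th:Fejer} and Lemma \ref{lem:CSA}(iv).
\end{proof}

\subsection{Comparison with the cyclic and simultaneous projection methods}
Table \ref{table} lists the resulting estimates. Two strings reduce $\sqrt M$ to $M^{1/4}$, and $\lceil\log M\rceil$ strings give the order $\log^2M$. For $M=10^6$, three strings guarantee $1-q^2>1/(39(1+\kappa)^2)$, whereas the best entry in \cite[Table 1]{BRZ} is $10^{-6}/\kappa^2$.

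\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Source}&$1-q^2$\\\hline
Cyclic or simultaneous&\cite{BRZ}&$1/(2M\kappa^2)$\\\hline
Cyclic or simultaneous&\cite{BT,KRZ}&$1/(M\kappa^2)$\\\hline
Underrelaxed cyclic, half-spaces&\cite{Mandel}&order $1/(\sqrt M\kappa^2)$\\\hline
$N$ coupled strings&Theorem \ref{th:CSA}&$\pi/\big(N(N+1)M^{1/(2N)}(1+\kappa)^2\big)$\\\hline
$N$ coupled strings, $N/\log M\to\infty$&Theorem \ref{th:CSA}&$(2\pi^2+o(1))/\big((1+\kappa)^2\log^2M\big)$\\\hline
\end{tabular}
\caption{Guaranteed rates $\|x^k-x^\infty\|\leq cq^k$. Each iteration uses $M$ projections. In the last row $M\to\infty$.}
\label{table}
\end{table}

\section{Lower bounds for closed linear subspaces}\label{sec:lower}
In this section we show that Theorem \ref{th:CSA} is optimal already for lines in the plane. Throughout, $M\geq5$ and
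\[
\rho:=\frac2{\pi^2}\log^2\frac M3,\qquad\rho_N:=\max\Big\{\rho,\frac{M^{1/(2N)}}{1000N}\Big\}.
\]
A \emph{loop} of a scheme is a sequence $\eta\in\RR^{M+2}$ with $\eta_0=\eta_{M+1}=\sum_sa_{M+1,s}\eta_s=0$. This imposes two linear conditions on the increments $\delta$. We first construct loops whose oscillation is large compared with $\EE$.

\begin{lemma}\label{lem:trace}
Let $K$ be a positive semidefinite matrix of order $M+1$ with trace at most $M+1$, and let $Z\subseteq\RR^{M+1}$ be a subspace of codimension at most $2$. Then there is $\delta\in Z$ with $\osc\eta>0$ and $(\osc\eta)^2\geq\rho\,\delta^TK\delta$.
\end{lemma}

\begin{proof}
Write $K=Y^TY$, and let $D\delta:=(\eta_t-\bar\eta)_{t\in I}$, where $\bar\eta$ is the mean of $\eta_1,\ldots,\eta_M$. If $D\delta\neq0$ for some $\delta\in Z\cap\ker Y$, we are done. Otherwise there are $p_t\in YZ$ with $(D\delta)_t=\langle p_t,Y\delta\rangle$ for $\delta\in Z$, and $\sum_tp_t=0$. With $\rho^*:=\max_{s,t}\|p_t-p_s\|^2$, we have
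\[
\sum_t\|p_t\|^2=\frac1{2M}\sum_{s,t}\|p_t-p_s\|^2\leq\frac{(M-1)\rho^*}2.
\]
The trace norm of a product is at most the product of the Hilbert--Schmidt norms. Hence the trace norm of $D|_Z$ is at most $\sqrt{(M-1)(M+1)\rho^*/2}\leq M\sqrt{\rho^*/2}$.

The map $D$ ignores $\delta_1$ and $\delta_{M+1}$. On the other coordinates it inverts the difference operator on the vectors of mean zero in $\RR^M$. Its nonzero singular values are therefore $1/(2\sin\frac{k\pi}{2M})\geq M/(k\pi)$, $1\leq k<M$. By interlacing, the trace norm of $D|_Z$ is at least $\sum_{k=3}^{M-1}\frac M{k\pi}\geq\frac M\pi\log\frac M3$. Thus $\rho^*\geq\rho$.

For a pair $s,t$ attaining $\rho^*$, choose $\delta\in Z$ with $Y\delta=p_t-p_s$. Then $\eta_t-\eta_s=\rho^*=\delta^TK\delta$, so $\delta$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:memory}
Every Fej\'er scheme of memory $N$ has a loop $\eta$ with $\osc\eta>0$ and $(\osc\eta)^2\geq\rho_N\EE(\eta)$.
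\end{lemma}

\begin{proof}
By Theorem \ref{th:exact}(i) and Lemma \ref{lem:trace}, we may assume that $\rho_N>\rho$. Put
\[
m:=N+2,\qquad n:=\Big\lfloor\Big(\frac{M-2}{2m}\Big)^{1/(2N)}\Big\rfloor.
\]
Since $M\leq2(M-2)$ and $4m\leq12^N$, we have $M^{1/(2N)}<\sqrt{12}(n+1)$. If $n<2m$, then $n+1\leq6N$ and $M^{1/(2N)}/(1000N)<0.021<\rho$, contrary to our assumption. Hence $n\geq2m\geq6$.

\textbf{Step 1.} We use the state spaces of stochastic realization theory \cite{LP}, and verify the properties we need. Write $K_{ij}=\langle g_i,g_j\rangle$ with unit vectors $g_j$, and set
\[
F_j:=\lin\{g_k\mid k\geq j\},\qquad X_j:=P_{F_j}\lin\{g_i\mid i\leq j\}.
\]
Then $g_j\in X_j$. The dimension of $X_j$ is the rank of $(K_{ik})_{i\leq j\leq k}$, which is at most $N$ by \eqref{eq:K} and the definition of memory. The spaces $F_j$ decrease. Hence, for $i\leq j$, the contraction $\Phi_{ji}:=P_{F_j}|_{X_i}$ maps $X_i$ into $X_j$ and coincides with $P_{X_j}|_{X_i}$, and $\Phi_{kj}\Phi_{ji}=\Phi_{ki}$ for $i\leq j\leq k$.

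Let $\mu_r(i,j)$ be the largest factor by which $\Phi_{ji}$ multiplies $r$-dimensional volume, where $\mu_0:=1$, and $\mu_r(i,j):=0$ if $\dim X_i<r$. Then
\begin{equation}\label{eq:submult}
\mu_r(i,k)\leq\mu_r(i,j)\mu_r(j,k),\qquad i\leq j\leq k.
\end{equation}

\textbf{Step 2.} Let $r\in\{0,\ldots,N\}$ be the largest number for which there is an integer interval $[i_0,i_1]\subseteq[2,M]$ with
\[
i_1-i_0=2mn^{2(N-r)}\qquad\text{and}\qquad\mu_r(i_0,i_1)\geq e^{-1/n}.
\]
The value $r=0$ qualifies by the choice of $n$. Let $V\subseteq X_{i_0}$ be an $r$-dimensional subspace on which $\mu_r(i_0,i_1)$ is attained, and let $V_j:=\Phi_{ji_0}V$. Contractions do not increase volume. Therefore, for $i_0\leq i\leq j\leq i_1$, the map $\Phi_{ji}$ sends $V_i$ onto $V_j$ with a volume factor of at least $e^{-1/n}$.

In particular, for $v\in V$ and $p:=\Phi_{ji_0}v$ we have $\|p\|\geq e^{-1/n}\|v\|$. Since $\langle p,v\rangle=\|p\|^2$, it follows that $d(p,V)^2\leq(1-e^{-2/n})\|p\|^2$. Decompose $g_j=p_j+w_j$ with $p_j\in V_j$ and $w_j\in X_j\cap V_j^\perp$. Then
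\begin{equation}\label{eq:pw}
d(p_j,V)\leq\sqrt{2/n},\qquad|\langle w_i,w_j\rangle|\leq e^{1/n}\mu_{r+1}(i,j),\qquad i_0\leq i\leq j\leq i_1.
\end{equation}
To see the second inequality, let $w_i\neq0$. The volume factor of $\Phi_{ji}$ on $V_i\oplus\RR w_i$ is its factor on $V_i$ times $d(\Phi_{ji}w_i,V_j)/\|w_i\|$. As $\|w_i\|,\|w_j\|\leq1$, this quotient is at least $|\langle\Phi_{ji}w_i,w_j\rangle|=|\langle w_i,w_j\rangle|$.

\textbf{Step 3.} We find nonempty sets of integers $G_1,\ldots,G_{2m}\subseteq[i_0,i_1]$, each to the left of the next, such that the averages $\bar g_\nu$ of $g_j$ over $j\in G_\nu$ satisfy
\begin{equation}\label{eq:groups}
d\Big(\sum_\nu\alpha_\nu\bar g_\nu,V\Big)^2\leq\frac{30m}n\qquad\text{for all unit vectors }\alpha\in\RR^{2m}.
\end{equation}
For any choice of the sets, the $p_j$ contribute at most $\sqrt{2/n}\sum_\nu|\alpha_\nu|\leq2\sqrt{m/n}$ to this distance. If $r=N$, then all $w_j=0$, and we may take $2m$ singletons.

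If $r<N$, divide $[i_0,i_1]$ into $n$ equal parts by points $j_0<\dots<j_n$. On each part $\mu_{r+1}<e^{-1}$. Indeed, otherwise we could divide that part into $n$ equal parts again, and by \eqref{eq:submult} one of them would have $\mu_{r+1}\geq e^{-1/n}$, contradicting the maximality of $r$. By \eqref{eq:submult} and \eqref{eq:pw}, the Gram matrix of $w_{j_1},\ldots,w_{j_n}$ has absolute row sums at most $1+2e^{1/6}/(e-1)<3$, so its norm is at most $3$. Let the $G_\nu$ be consecutive groups of $\lfloor n/(2m)\rfloor\geq n/(4m)$ of the points $j_1,\ldots,j_n$. The $w_j$ then contribute at most $\sqrt{12m/n}$. Since $(2+\sqrt{12})^2<30$, we obtain \eqref{eq:groups}.

\textbf{Step 4.} Put $\delta_j:=\alpha_\nu/|G_\nu|$ for $j\in G_\nu$, and $\delta_j:=0$ for all other $j$. We require that $\eta$ be a loop and that $\sum_\nu\alpha_\nu\bar g_\nu\perp V$. These are at most $m$ linear conditions on $\alpha\in\RR^{2m}$. The orthogonal projection onto the space of solutions has trace at least $m$, and so has a diagonal entry of at least $1/2$. Hence there is a unit solution with $\alpha_\nu^2\geq1/2$ for some $\nu$.

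For this solution $\osc\eta\geq|\alpha_\nu|$, because $\alpha_\nu=\eta_{\max G_\nu}-\eta_{\min G_\nu-1}$. Moreover, $\EE(\eta)=\|\sum_\nu\alpha_\nu\bar g_\nu\|^2\leq30m/n$ by \eqref{eq:groups}. Thus $(\osc\eta)^2\geq\frac n{60m}\EE(\eta)$. Finally, $m\leq3N$ and $n\geq\frac67(n+1)\geq\frac15M^{1/(2N)}$, so $n/(60m)\geq\rho_N$.
\end{proof}

We now turn loops into slowly converging orbits. The first statement below also covers method \eqref{eq:SA} with any number of overlapping strings, provided they respect the order of $I$.

\begin{theorem}\label{th:lower}
Let $M\geq5$.
\begin{enumerate}[(i)]
\item Let $\kappa>\sqrt2$. For each $k$, prescribe either a convex scheme or an operator as in \eqref{eq:SA} with increasing strings, and denote the operator by $T_k$. Then there is a $\kappa$-linearly regular family of $M$ lines in $\RR^2$ with $C=\{0\}$ such that the orbit $x^{k+1}=T_kx^k$ of $x^0=(1,0)$ satisfies
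\[
\limsup_{k\to\infty}\|x^k\|^{1/k}\geq(1-2/\kappa^2)^{1/\rho}.
\]
\item If all $T_k$ come from one convex scheme of memory $N$, then the lines can be chosen so that $\|x^k\|\geq(1-2/\kappa^2)^{k/\rho_N}$ for all $k$.
\item Every Fej\'er scheme $A$ of memory $N$, convex or not, satisfies
\[
\limsup_{\kappa\to\infty}\kappa^2\big(1-q(A,\kappa)\big)\leq\frac2{\rho_N}\leq\frac{\pi^2}{\log^2(M/3)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Given a convex scheme, start a random walk at $M+1$, and let it move from $t$ to $s<t$ with probability $a_{ts}$ until it reaches $0$. It visits $t$ with probability $h_t$, and it steps from $t$ to $s$ with probability $f_{st}$. The visited elements of $I$ form a random increasing string $J$, possibly empty. When the projections are linear, expanding \eqref{eq:sweep} gives $T_A=\mathbb E\prod_{j\in J}P_{C_j}$. Thus in (i) and (ii), each $T_k$ acts on lines as the expected product along a random increasing string $J_k$. We take these strings to be independent.

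Put $\theta:=2\arcsin(1/\kappa)<\pi/2$, so that $\cos\theta=1-2/\kappa^2$. Let $C_t=\ell(\phi_t)$, where $\osc\phi=\theta$ and $\min_{t\in I}\phi_t\leq0\leq\max_{t\in I}\phi_t$. By \eqref{eq:lines}, this family is $\kappa$-linearly regular. List the angles along $J_0,\ldots,J_{k-1}$, add a zero at both ends, and let $\Delta_1,\Delta_2,\ldots$ be the successive differences. Then $|\Delta_l|\leq\theta$ and $\langle x^k,x^0\rangle=\mathbb E\prod_l\cos\Delta_l$. The function $u^{-2}\log\cos u$ decreases on $(0,\pi/2)$, so $\cos\Delta_l\geq(\cos\theta)^{\Delta_l^2/\theta^2}$. By Jensen's inequality,
\begin{equation}\label{eq:Jensen}
\|x^k\|\geq(\cos\theta)^{\Sigma_k/\theta^2},\qquad\Sigma_k:=\mathbb E\sum_l\Delta_l^2.
\end{equation}

\textbf{Step 2.} For (i), consider angles with $\phi_0=\phi_M=0$ and increments $\delta_1,\ldots,\delta_M$, and extend them with period $M$. Place the index $j\in J_i$ at the position $iM+j$, and the two added zeros at $0$ and $kM$. The positions are nondecreasing, and $\Delta_l$ is the sum of the increments between two consecutive positions. Full periods contribute nothing. Hence $\Delta_l=\sum_{j\in S_l}\delta_j$ for sets $S_l\subseteq I$ which do not depend on $\phi$ and satisfy $\sum_l|S_l|\leq kM$. Therefore
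\[
\Sigma_k=k\,\delta^TK^{(k)}\delta,\qquad K^{(k)}:=\frac1k\,\mathbb E\sum_l\mathbf 1_{S_l}\mathbf 1_{S_l}^T.
\]
We regard these matrices as being of order $M+1$. They are positive semidefinite with trace at most $M$, so a subsequence converges to some $K$. Lemma \ref{lem:trace} with $Z=\{\delta\mid\delta_1+\dots+\delta_M=0\}$ gives, after scaling, angles with $\osc\phi=\theta$ and $\delta^TK\delta\leq\theta^2/\rho$. Now (i) follows from \eqref{eq:Jensen} along the subsequence.

\textbf{Step 3.} For (ii), we may assume that $a_{M+1,0}<1$, since otherwise $T_A$ is the identity. Let $\phi$ be the loop from Lemma \ref{lem:memory}, scaled so that $\osc\phi=\theta$. The equation $\sum_sa_{M+1,s}\phi_s=0$ shows that $0$ lies between the extreme angles.

If we inserted a zero between any two consecutive strings in our list, then the expected sum of squared differences would be $k\EE(\phi)$. Removing these zeros changes the sum by $-2\sum_i\xi_i\xi_i'$. Here $\xi_i$ is the last angle of $J_i$ and $\xi_i'$ is the first angle occurring after $J_i$, each taken to be zero if it does not exist. The variables $\xi_i$ and $\xi'_i$ are independent, and $\mathbb E\xi_i=\sum_sa_{M+1,s}\phi_s=0$. Hence $\Sigma_k=k\EE(\phi)\leq k\theta^2/\rho_N$, and (ii) follows from \eqref{eq:Jensen}.

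\textbf{Step 4.} For (iii), apply Lemma \ref{lem:linearize} to the loop $\eta$ from Lemma \ref{lem:memory}. Since $\eta_{M+1}=0$, the point $(1,0)$ is an eigenvector of the linear operator $T_A$, with eigenvalue $1-\frac12\varepsilon^2\EE(\eta)+O(\varepsilon^4)$. Fix $b>2$ and take $\varepsilon:=b/(\kappa\osc\eta)$. By \eqref{eq:lines}, the lines form a $\kappa$-linearly regular family when $\kappa$ is large. Thus $\kappa^2(1-q(A,\kappa))\leq b^2/(2\rho_N)+o(1)$, and we let $b\to2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorems \ref{th:CSA}(iii) and \ref{th:lower}(ii) give
\[
\frac2{R(1+\kappa)^2}\leq1-q_N(M,\kappa)\leq\frac{-\log(1-2/\kappa^2)}{\rho_N}.
\]
By Theorem \ref{th:lower}(i), the same bounds hold for $q(M,\kappa)$ with $\rho$ in place of $\rho_N$. For $N=\lceil\log^2M\rceil$, both $R$ and $\rho$ equal $(2/\pi^2+o(1))\log^2M$, which proves (i). For $\kappa\geq2$ we have $(1+\kappa)^2\leq9\kappa^2/4$ and $-\log(1-2/\kappa^2)\leq3/\kappa^2$. Together with $R\leq\frac8\pi N^2M^{1/(2N)}$, this proves (ii). Statement (iii) is Theorem \ref{th:exact}(ii).
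\end{proof}

\begin{remark}
For each fixed $\kappa\geq2$, these bounds show that $1-q(M,\kappa)$ has the order $1/\log^2M$. They identify the constant only as $\kappa\to\infty$. Theorem \ref{th:lower} makes no claim about methods which reorder the sets, adapt their coefficients to the iterates, or give up Fej\'er monotonicity.
\end{remark}

\section{Perturbation resilience and superiorization}\label{sec:pert}
The operator \eqref{eq:CSA} is nonexpansive, so the general perturbation results of \cite[Section 4]{BRZ} apply to it. Since it contracts the distance to $C$ in every step, a standard argument also gives a direct estimate.

\begin{theorem}[Perturbation resilience]\label{th:pert}
Let $T$ be the coupled string averaging operator, and let $\|x^{k+1}-Tx^k\|\leq e_k$ with $e:=\sum_ke_k<\infty$. Assume that the family is $\kappa$-linearly regular over $B:=B(P_Cx^0,d(x^0,C)+e)$. Then $\{x^k\}$ converges in norm to some $x^\infty\in C$ and, with $q$ as in \eqref{eq:R},
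\begin{equation}\label{eq:pert}
\|x^k-x^\infty\|\leq2q^kd(x^0,C)+2\sum_{j<k}q^{k-1-j}e_j+\sum_{j\geq k}e_j.
\end{equation}
\end{theorem}

\begin{proof}
For $c\in C$ we have $\|x^{k+1}-c\|\leq\|x^k-c\|+e_k$. Hence the sequence stays in $B$. Taking $c=P_Cx^k$, we also get $\|x^l-x^k\|\leq2d(x^k,C)+\sum_{j\geq k}e_j$ for $l\geq k$. By Lemma \ref{lem:CSA}(iv), $d(x^{k+1},C)\leq q\,d(x^k,C)+e_k$, and therefore
\[
d(x^k,C)\leq q^kd(x^0,C)+\sum_{j<k}q^{k-1-j}e_j\to0.
\]
Thus the sequence is Cauchy with a limit in $C$. Letting $l\to\infty$ gives \eqref{eq:pert}.
\end{proof}

\begin{corollary}[Superiorization]
Let $x^{k+1}:=T(x^k-\beta_kv^k)$, where $\{\beta_k\}\subseteq[0,\infty)$ is summable and $\{v^k\}\subseteq\HH$ is bounded. Put $e_k:=\beta_k\|v^k\|$. Under the regularity assumption of Theorem \ref{th:pert}, the sequence converges in norm to a point of $C$ and satisfies \eqref{eq:pert}.
\end{corollary}

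\begin{proof}
Since $T$ is nonexpansive, $\|x^{k+1}-Tx^k\|\leq e_k$.
\end{proof}

\end{document}
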